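# A HALF-SPACE PROJECTION ALGORITHM WITH OPTIMAL DETERMINISTIC RATES FOR NONSMOOTH MONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a solvable variational inequality in a Hilbert space. The feasible set $C$ is a sublevel set of a continuous convex function $c$ and has nonempty interior. The mapping $F$ may be multi-valued. It is monotone on $C$ and bounded on bounded sets, and $F+N_C$ is maximal monotone. We give an algorithm that projects only onto half-spaces, uses no constant of the problem, and produces feasible iterates converging strongly to a solution. After $N$ evaluations, the resolvent residual of the latest iterate is $O(\ln N/\sqrt N)$. We prove that in infinite dimension no deterministic algorithm has a better worst-case order, so the logarithm cannot be removed. If $F$ and $c'$ are $\nu$-Hölder continuous on bounded sets, $0<\nu\le1$, and Slater's condition holds, the same algorithm has rate $O(N^{-(1+\nu)/2})$, which is optimal in the same sense.

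**Key words:** *variational inequality problem, monotone mapping, half-space projection, strong convergence, convergence rate, lower bound*

**Mathematics Subject Classification:** *65K15, 47H05, 47J20, 47J25, 90C60*

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F$ assign a nonempty set $F(x)\subseteq\mathcal H$ to each $x\in C$. The variational inequality problem $VI(C,F)$ asks for $x^*\in C$ and $u^*\in F(x^*)$ with
$$\langle u^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
We write $SOL(C,F)$ for the set of such points $x^*$.

When $C=\{x\mid c(x)\le0\}$ for a convex function $c$, a projection onto $C$ is itself a convex program. Fukushima [14] therefore projected onto the half-space obtained by linearizing $c$, and extragradient versions were developed in [7, 15]. Zhang, Yang and Zhang [28] combined this half-space with inertia and Tseng's step [23]. They assume that $F$ is monotone and Lipschitz continuous on $\mathcal H$, that $c'$ is $L_1$-Lipschitz continuous, and that
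$$\|F(x)\|\le M'\|c'(x)\|,\quad\forall x\in\partial C.\tag{1.2}$$
The product $M'L_1$ enters their line search. They prove weak convergence (Theorem 3.7), a best-iterate residual of order $k^{-1/2}$ (Theorem 3.8), and strong convergence of a viscosity variant (Theorem 4.8). They also ask whether (1.2) can be weakened or removed.

Several later methods also avoid projecting onto $C$. Zhang, He and Muehlebach [27] reduce the gap function and the constraint violation to $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. For smooth data on a compact set, the parameter-free method of Wu, Luo and Ouyang [24] does so with $O(\varepsilon^{-1})$ values of $F$ and $O(\varepsilon^{-1/2})$ values of $c'$. Díaz Millán [12] obtains strong convergence for nonsmooth data, given a Slater point and an oracle that approximately solves the maximization problem defining the gap.

We measure accuracy by the residual
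$$\operatorname{res}(x):=\|x-(I+F+N_C)^{-1}x\|.\tag{1.3}$$
It is meaningful for discontinuous $F$, and it controls the natural residual when $F$ is Lipschitz continuous. At a feasible point, a gap of size $\varepsilon$ only guarantees a residual of size $\sqrt\varepsilon$. For Lipschitz continuous $F$ and exact projections onto $C$, the optimal residual rate is $1/N$ [25, 6]. For nonsmooth convex minimization, Davis and Drusvyatskiy [9] obtain complexity $\varepsilon^{-2}$ up to logarithmic factors, using exact projections and the recursive regularization of [1]. In related stochastic problems this technique gives $O(\varepsilon^{-2}\ln^3(1/\varepsilon))$ [1, 8], while the lower bound of [13] has one logarithm. To our knowledge, the exact order for nonsmooth monotone problems has not been determined, even without constraints.

In this paper we determine this order for deterministic algorithms and attain it with half-space projections. Suppose that a solution exists, $c$ is continuous, $\operatorname{int}C\neq\emptyset$, $F$ is monotone on $C$ and bounded on bounded sets, and $F+N_C$ is maximal monotone. We prove the following for one algorithm, which uses no constant of the problem.

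1. Its iterates are feasible and converge strongly (Theorem 3.9). This requires neither (1.2), nor continuity of $F$, nor differentiability of $c$, nor any property of $F$ outside $C$.
2. After $N$ evaluations, the latest iterate has residual $O(\ln N/\sqrt N)$. If $F$ and $c'$ are $\nu$-Hölder continuous on bounded sets and Slater's condition holds, the residual is $O(N^{-(1+\nu)/2})$ (Theorem 3.12).
3. In infinite dimension, both orders are optimal among deterministic algorithms (Theorems 4.3 and 4.4).

Thus the deterministic complexity of the nonsmooth problem is $\Theta(\varepsilon^{-2}\ln^2(1/\varepsilon))$. Every problem treated in [28] is covered, except when $F$ vanishes identically on $C$ and $\operatorname{int}C=\emptyset$.

Several ingredients come from earlier work. Shifted half-spaces were used to reach feasibility in [11], inner feasibility loops in [4], and feasible steps based on inner approximations in [2]. Line searches with a tolerance come from universal methods [20, 22], and the viscosity selection from [18]. Inequality (3.5) below is an enlargement certificate of the kind used in [17], and our weights resemble those of the last-iterate analysis in [26]. The lower bound combines a resisting oracle [19] with the extension argument of Debrunner and Flor [10] and Minty [16]. The main new elements are Step 3 of Procedure 3.3 and the kernel in Lemma 4.1.

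## 2 Preliminaries

We write $[t]_+=\max\{t,0\}$, $B(x,r)$ for a closed ball, $P_D$ for the projection onto a closed convex set $D$, and $N_D$ for its normal cone. The mapping $F+N_C$ is empty-valued outside $C$.

**Definition 2.1.** (i) $F$ is *monotone on $C$* if $\langle u-v,x-y\rangle\ge0$ for all $x,y\in C$, $u\in F(x)$ and $v\in F(y)$.

(ii) A single-valued mapping $F$ is *$\nu$-Hölder continuous* on $D$ with constant $L$ if $\|F(x)-F(y)\|\le L\|x-y\|^\nu$ for all $x,y\in D$.

**Lemma 2.2** ([21])**.** *(i) If $F$ is single-valued, continuous and monotone on $C$, then $F+N_C$ is maximal monotone.*

*(ii) If $A_1,A_2$ are maximal monotone and $\operatorname{dom}A_1\cap\operatorname{int}\operatorname{dom}A_2\ne\emptyset$, then $A_1+A_2$ is maximal monotone.*

**Lemma 2.3** ([3, 5])**.** *(i) Let $A$ be maximal monotone and $\eta>0$. Then $A^{-1}(0)$ is closed and convex, and the graph of $A$ is sequentially weak-strong closed. The resolvent $(I+\eta A)^{-1}$ is defined on $\mathcal H$ and firmly nonexpansive. The mapping $A_\eta:=(I-(I+\eta A)^{-1})/\eta$ is monotone and Lipschitz continuous, and $g=A_\eta(y)$ if and only if $g\in A(y-\eta g)$.*

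*(ii) Every monotone mapping with nonempty graph has a maximal monotone extension whose range lies in the closed convex hull of the original range.*

Part (ii) is [5, Corollaire 2.1] applied to the inverse mapping.

Suppose that $F+N_C$ is maximal monotone. Then (1.3) is well defined, vanishes exactly on $SOL(C,F)$, and is at most $\operatorname{dist}(x,SOL(C,F))$. Let $x\in C$ and $p=(I+F+N_C)^{-1}x$. There is $\zeta\in F(p)$ with $x-p-\zeta\in N_C(p)$, and hence
$$\operatorname{res}(x)^2=\|x-p\|^2\le\langle\zeta,x-p\rangle.\tag{2.1}$$
If $F$ is $L$-Lipschitz continuous on $C$, then $p=P_C(x-F(p))$ gives
$$\|x-P_C(x-F(x))\|\le(1+L)\operatorname{res}(x).$$

**Lemma 2.4.** *Let $\varphi_0,\dots,\varphi_t$ be continuous functions on the simplex $\Sigma_t:=\{\alpha\in\mathbb R_+^{t+1}\mid\sum_i\alpha_i=1\}$. If $\sum_i\alpha_i\varphi_i(\alpha)\ge0$ on $\Sigma_t$, then some $\alpha\in\Sigma_t$ satisfies $\varphi_i(\alpha)\ge0$ for all $i$.*

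*Proof.* By Brouwer's theorem, $\alpha\mapsto P_{\Sigma_t}(\alpha-\varphi(\alpha))$ has a fixed point $\alpha$. Then $\langle\varphi(\alpha),\beta\rangle\ge\langle\varphi(\alpha),\alpha\rangle\ge0$ for all $\beta\in\Sigma_t$. Let $\beta$ run through the vertices. □

## 3 Strong Convergence Algorithm

Let $C:=\{x\in\mathcal H\mid c(x)\le0\}$. The following assumptions are in force throughout this section.

**Assumption 3.1.** $SOL(C,F)\neq\emptyset$.

**Assumption 3.2.** $F$ has nonempty values on $C$, is monotone on $C$, and is bounded on bounded subsets of $C$. Moreover, $F+N_C$ is maximal monotone.

**Assumption 3.3.** The function $c:\mathcal H\to\mathbb R$ is convex and continuous, and $C$ contains a ball $B(x^\circ,r_\circ)$ with $r_\circ>0$.

The ball need not be known. By Lemma 2.2, maximality holds if $F$ is continuous, or if $F$ is the restriction to $C$ of a maximal monotone mapping.

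To compare with [28], suppose that (1.2) holds and that Slater's condition $\inf c<0$ fails. Then every point of $C$ minimizes $c$, so $c'=0$ on $C$ and $F=0$ on $\partial C$. If moreover $\operatorname{int}C=\emptyset$, then $F=0$ on $C$, and (1.1) only asks for a feasible point.

### 3.1 Algorithm and Convergence Analysis

For $\omega\in\mathcal H$, let $\xi\in\partial c(\omega)$ be the subgradient returned when $c$ is evaluated at $\omega$. For $\sigma\ge0$ put
$$C(\omega,\sigma):=\{x\in\mathcal H\mid c(\omega)+\langle\xi,x-\omega\rangle\le-\sigma\|\xi\|\}.$$
Then $C\subseteq C(\omega,0)$. If $\xi=0$, then $\omega\in C$ and $C(\omega,\sigma)=\mathcal H$. Otherwise, with $n=\xi/\|\xi\|$,
$$P_{C(\omega,\sigma)}(x)=x-\Big[\frac{c(\omega)}{\|\xi\|}+\langle n,x-\omega\rangle+\sigma\Big]_+n.\tag{3.1}$$
The algorithm uses no other projection. It is assembled from three procedures.

**Procedure 3.1** (Return to $C$)**.** *Input:* $x\in\mathcal H$ and $\delta\ge\operatorname{dist}(x,C)$.

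If $x\in C$, return $x$. Otherwise, for $i=1,2,\dots$, put $\sigma=2^{1-i}\delta$, restart from $\omega=x$, and perform at most $4^i$ updates $\omega\leftarrow P_{C(\omega,\sigma)}(\omega)$. Return the first point found in $C$. The output is denoted by $\Pi(x,\delta)$.

**Procedure 3.2** (Projection step)**.** *Input:* $\omega\in C$, a tolerance $\tau>0$, and the previous step size $\lambda_-$.

**Step 1.** Take $u\in F(\omega)$ and set $\lambda=\min\{1,2\lambda_-\}$.

**Step 2.** If $10\lambda\|u\|^2\le\tau$, set $y=\omega$ and $\hat z=\omega-\lambda u$, and go to Step 4.

**Step 3.** Compute
$$r=\|\omega-P_{C(\omega,0)}(\omega-\lambda u)\|,\qquad\sigma=\frac{r^2+\tau\lambda}{16\lambda\|u\|},\qquad y=P_{C(\omega,\sigma)}(\omega-\lambda u).$$
If $y\in C$, take $v\in F(y)$. If $y\in C$ and
$$20\lambda^2\|u-v\|^2\le\|\omega-y\|^2+\tau\lambda,\tag{3.2}$$
set $\hat z=y+\lambda(u-v)$ and go to Step 4. Otherwise halve $\lambda$ and go to Step 2.

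**Step 4.** Return $\lambda$, $y$ and $z=\Pi(\hat z,\|\hat z-y\|)$.

**Procedure 3.3** (One round)**.** *Input:* $F$, $a\in C$ and $\varepsilon\in(0,1]$. The first call of Procedure 3.2 uses $\lambda_-=1$.

**Step 1.** Set $\omega=x=a$ and $t=0$. Apply Procedure 3.2 with $\tau=\varepsilon^2(1+t)$, and update
$$x\leftarrow\frac{tx+\lambda y}{t+\lambda},\qquad\omega\leftarrow z,\qquad t\leftarrow t+\lambda.$$
Repeat the call and the update until $t\ge4$ and $\|x-a\|\le2\varepsilon t$.

**Step 2.** Set $T=T_0=t$ and $\omega\leftarrow\Pi(\omega+x-a,\|x-a\|)$.

**Step 3.** While $T>4$, apply Procedure 3.2 with
$$\tau=\tau(T):=\varepsilon^2T\Big(\frac1{\ln T_0}+\frac1{(1+\ln(T_0/T))^2}\Big),$$
put $\theta=\lambda/(T+\lambda)$, and replace $(x,\omega,T)$ by
$$x^+=x+\theta(y-x),\qquad\omega^+=x^++(1-2\theta)(z-x),\qquad T^+=T-\lambda.$$

The final $x$ is denoted by $\mathcal R(F,a,\varepsilon)$.

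**Algorithm 3.4** (Strong convergence algorithm for (1.1))**.**

**Initialization:** Choose $x_0\in C$ and a contraction $f:\mathcal H\to\mathcal H$ with coefficient $\rho\in[0,1)$.

**Iterative Steps:** For $k=1,2,\dots$, put $\varepsilon_k=2^{-k}$ and $F_k=F+\sqrt{\varepsilon_k}\,(I-f)$, and compute
$$a_k=\mathcal R(F_k,x_0,\varepsilon_k),\qquad x_k=\mathcal R(F,a_k,\varepsilon_k).$$

**Remark 3.5.** The halving in Procedure 3.2 ends, because the test in its Step 2 holds for small $\lambda$. In Step 3 of Procedure 3.3 we have $\theta<1/5$ and $\omega^+=\theta x+\theta y+(1-2\theta)z$. Hence $x$ and $\omega$ remain in $C$, and $F$ is evaluated only on $C$.

We first bound the error and the cost of returning to $C$.

**Lemma 3.6.** *Let $D=\|x-x^\circ\|+\delta+r_\circ$. Procedure 3.1 stops after at most $22D^2/r_\circ^2$ projections, and*
$$\|\Pi(x,\delta)-p\|^2\le\|x-p\|^2+4\delta^2,\quad\forall p\in C.$$

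*Proof.* Let $\omega\notin C$, $d=c(\omega)/\|\xi\|>0$ and $\omega^+=\omega-(d+\sigma)n$. If $B(p,s)\subseteq C$ with $s\ge0$, then $p+sn\in C(\omega,0)$, that is, $\langle n,\omega-p\rangle\ge d+s$. Therefore
$$\|\omega^+-p\|^2\le\|\omega-p\|^2-(d+\sigma)(d+2s-\sigma).\tag{3.3}$$
For $s=0$, each update adds at most $\sigma^2$ to the squared distance. Since $4^i\sigma^2=4\delta^2$, the asserted inequality follows.

Let $i$ be the first index with $2^i\ge2D/r_\circ$. Then $\sigma\le\delta r_\circ/D\le r_\circ$. By convexity, the point $p=P_Cx+(\sigma/r_\circ)(x^\circ-P_Cx)$ satisfies $B(p,\sigma)\subseteq C$, and also $\|x-p\|\le2\delta$. By (3.3) with $s=\sigma$, each update lowers $\|\omega-p\|^2$ by more than $\sigma^2$. So this run reaches $C$ in fewer than $4^i$ updates. As $2^i<4D/r_\circ$, all runs together use at most $\frac43\cdot4^i\le22D^2/r_\circ^2$ projections. □

A starting point $x_0\in C$ can be computed from any point by the same updates, with $\sigma=1/j$ at the $j$-th update. For $j\ge1/r_\circ$, (3.3) lowers $\|\omega-x^\circ\|^2$ by at least $r_\circ/j$, so $C$ is reached after finitely many updates.

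**Lemma 3.7.** *The output of Procedure 3.2 satisfies, for all $p\in C$ and $\zeta\in F(p)$,*
$$\|z-p\|^2+\|z-y\|^2+2\lambda\langle\zeta,y-p\rangle\le\|\omega-p\|^2+\tau\lambda.$$
*Moreover, every trial in its Step 3 satisfies $\|\omega-y\|\le2\lambda\|u\|$ and $\|\omega-y\|^2+\tau\lambda\le32\lambda\|u\|\sigma$.*

*Proof.* Consider a trial in Step 3, and put $E=r^2+\tau\lambda$ and $E'=\|\omega-y\|^2+\tau\lambda$. Since $\omega\in C(\omega,0)$, we have $r\le\lambda\|u\|$. Also $\tau<10\lambda\|u\|^2$. Hence
$$\sigma\le\lambda\|u\|,\qquad\sigma^2\le\lambda\|u\|\sigma=E/16.$$
By (3.1), the two projections in Step 3 differ by at most $\sigma$. Thus $\|\omega-y\|\le2\lambda\|u\|$ and $|\sqrt{E'}-\sqrt E|\le\sqrt E/4$. In particular $E/2\le E'\le2E$, which proves the second assertion.

Write $y=\omega-\lambda u-\eta n$, with $\eta=0$ and $n=0$ if $\xi=0$. By (3.1), $0\le\eta\le\lambda\|u\|+\sigma\le2\lambda\|u\|$. Therefore $2\eta\sigma\le E/4\le E'/2$. If $\eta>0$, then $y$ lies on the boundary of $C(\omega,\sigma)$, so $\langle n,y-p\rangle\ge-\sigma$.

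If $\lambda$ is accepted in Step 2, put $v=u$ and $\eta=\sigma=0$. In both cases $\hat z=\omega-\lambda v-\eta n$. With $\delta=\|\hat z-y\|$,
$$\begin{aligned}
\|z-p\|^2+\|z-y\|^2&\overset{(a)}\le\|\hat z-p\|^2+9\delta^2\\
&=\|\omega-p\|^2-\|\omega-y\|^2+10\delta^2-2\langle\lambda v+\eta n,y-p\rangle\\
&\overset{(b)}\le\|\omega-p\|^2-2\lambda\langle\zeta,y-p\rangle+\big(10\delta^2+2\eta\sigma-\|\omega-y\|^2\big),
\end{aligned}$$
where (a) is Lemma 3.6 applied at $p$ and at $y$, and (b) uses the monotonicity of $F$. After acceptance in Step 2, the last bracket equals $10\lambda^2\|u\|^2\le\tau\lambda$. After acceptance in Step 3, (3.2) gives $10\delta^2\le E'/2$, so the bracket is at most $E'-\|\omega-y\|^2=\tau\lambda$. □

The next lemma is the central estimate of this section.

**Lemma 3.8.** *Let $R=\operatorname{dist}(a,SOL(C,F))$. Procedure 3.3 terminates, and:*

*(i) $\varepsilon T_0\le5(R+\varepsilon)$;*

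*(ii) all its points $x$ and $\omega$ lie in $B(a,110(R+\varepsilon))$;*

*(iii) $\operatorname{res}(\mathcal R(F,a,\varepsilon))\le16\varepsilon$.*

*Proof.* Unless specified, $p\in C$ and $\zeta\in F(p)$ are arbitrary.

*Analysis of Step 1.* Summing the inequalities of Lemma 3.7, we have after each update
$$\|\omega-p\|^2+\|\omega-y\|^2+2t\langle\zeta,x-p\rangle\le\|a-p\|^2+\varepsilon^2(t+t^2/2).\tag{3.4}$$
Take for $p$ the solution $\bar x$ nearest to $a$, with $\zeta$ as in (1.1). Then the inner product is nonnegative, and $\|\omega-\bar x\|\le R+\varepsilon(1+t)$. Every $y$ returned so far, and hence their average $x$, satisfies
$$\|y-\bar x\|^2\le2\big(R^2+\varepsilon^2(t+t^2/2)\big).$$
For $t\ge2$ this gives $\|x-a\|\le(1+\sqrt2)R+\sqrt2\,\varepsilon t$. So the stopping test holds once $t\ge\max\{4,5R/\varepsilon\}$. Since $\lambda\le1$, we have $\varepsilon t\le5(R+\varepsilon)$ throughout, and (ii) holds during Step 1.

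Consequently $\|u\|\le G$ for some $G>0$. As $\tau\ge\varepsilon^2$, every $\lambda\le\varepsilon^2/(10G^2)$ is accepted. The step sizes are thus bounded away from zero, Step 1 ends, and (i) holds.

*Analysis of Step 2.* We show that from now on
$$\|\omega-p\|^2+2T\langle\zeta,x-p\rangle\le\|x-p\|^2+T^2\Phi,\quad\forall p\in C,\ \zeta\in F(p),\tag{3.5}$$
with a number $\Phi\le111\varepsilon^2$.

At the end of Step 1, (3.4) with $p=x$ gives $\|\omega-x\|^2\le5\varepsilon^2T_0^2$. Hence $2\langle\omega-a,x-a\rangle\le17\varepsilon^2T_0^2$. The point $\hat\omega=\omega+x-a$ satisfies $\operatorname{dist}(\hat\omega,C)\le\|x-a\|$ and
$$\|\hat\omega-p\|^2-\|x-p\|^2=\|\omega-p\|^2-\|a-p\|^2+2\langle\omega-a,x-a\rangle.$$
By Lemma 3.6, applying $\Pi$ adds at most $16\varepsilon^2T_0^2$. Together with (3.4), this proves (3.5) after Step 2 with $\Phi=34\varepsilon^2$.

*Analysis of Step 3.* Suppose that (3.5) holds before an update. Adding the inequality of Lemma 3.7 gives
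$$\|z-p\|^2+\|z-y\|^2+2(T+\lambda)\langle\zeta,x^+-p\rangle\le\|x-p\|^2+T^2\Phi+\tau\lambda.\tag{3.6}$$
Put $\gamma=1-2\theta=T^+/(T+\lambda)$. Expanding the definitions of $x^+$ and $\omega^+$, we find
$$\begin{aligned}
\|\omega^+-p\|^2-\|x^+-p\|^2&=\gamma\big(\|z-p\|^2-\|x-p\|^2+2\theta\langle z-x,y-z\rangle\big)\\
&\le\gamma\big(\|z-p\|^2-\|x-p\|^2+\|z-y\|^2+\theta^2\|z-x\|^2\big).
\end{aligned}$$
Combine this with (3.6) multiplied by $\gamma$. It follows that (3.5) holds for $(x^+,\omega^+,T^+)$ with the number $\Phi^+$ defined by
$$(T^2-\lambda^2)\Phi^+=T^2\Phi+\tau\lambda+\theta^2\|z-x\|^2.$$
Taking $p=x^+$ in this new inequality gives $\gamma^2\|z-x\|^2\le(T^+)^2\Phi^+$, that is, $\theta^2\|z-x\|^2\le\lambda^2\Phi^+$. Therefore
$$\Big(1-\frac{2\lambda^2}{T^2}\Big)\Phi^+\le\Phi+\frac{\tau(T)\lambda}{T^2}.\tag{3.7}$$

The intervals $[T-\lambda,T]$ have disjoint interiors and lie in $[3,T_0]$. For $s$ in such an interval, $3T/4\le s\le T$, so $1+\ln(T_0/s)\le\sqrt2\,(1+\ln(T_0/T))$. Summing over the updates, we obtain
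$$\sum\frac{2\lambda^2}{T^2}\le\int_3^\infty\frac{2\,ds}{s^2}=\frac23,$$
$$\sum\frac{\tau(T)\lambda}{T^2}\le\varepsilon^2\int_3^{T_0}\Big(\frac1{\ln T_0}+\frac2{(1+\ln(T_0/s))^2}\Big)\frac{ds}s\le3\varepsilon^2.$$
The product of the factors $1-2\lambda^2/T^2$ is thus at least $1/3$. By (3.7), $\Phi\le3(34+3)\varepsilon^2=111\varepsilon^2$ throughout.

Next take $p=x^+$ in (3.6). Since $\tau\lambda\le\varepsilon^2T^2$,
$$\tfrac12(1-\theta)^2\|y-x\|^2\le\|z-x^+\|^2+\|z-y\|^2\le\theta^2\|y-x\|^2+112\varepsilon^2T^2.$$
As $\theta<1/5$, we get $\|y-x\|\le20\varepsilon T$, and so $\|x^+-x\|\le20\varepsilon\lambda$. Hence
$$\|x-a\|\le2\varepsilon T_0+20\varepsilon(T_0-T).$$
Also $\|\omega-x\|\le11\varepsilon T$, by (3.5) with $p=x$. Both points therefore lie within $22\varepsilon T_0$ of $a$, and (ii) follows from (i). Since $\tau\ge\varepsilon^2/\ln T_0$, the step sizes are again bounded away from zero, and Step 3 ends.

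At the end, $3<T\le4$. Inserting the pair $(p,\zeta)$ of (2.1) into (3.5) gives
$$\operatorname{res}(x)^2\le\frac{T^2}{2T-1}\Phi\le\frac{16}7\cdot111\varepsilon^2\le256\varepsilon^2.\qquad□$$

**Theorem 3.9.** *Under Assumptions 3.1–3.3, the sequence $\{x_k\}$ of Algorithm 3.4 lies in $C$ and satisfies $\operatorname{res}(x_k)\le16\cdot2^{-k}$ for $k\ge1$. It converges strongly to the unique point $x^*$ with $x^*=P_{SOL(C,F)}(f(x^*))$.*

*Proof.* The point $x^*$ exists and is unique by the contraction principle. Put $A=F+N_C$ and $A_k=F_k+N_C$. By Lemma 2.2(ii), $A_k$ is maximal monotone. It is strongly monotone with modulus $(1-\rho)\sqrt{\varepsilon_k}$, so it has a unique zero $p_k$. Thus $F_k$ also satisfies Assumptions 3.1 and 3.2. By Lemma 3.8, the algorithm is well defined and the residual bound holds.

We have $\sqrt{\varepsilon_k}(f(p_k)-p_k)\in A(p_k)$ and $0\in A(x^*)$. Hence $\langle p_k-f(p_k),p_k-x^*\rangle\le0$, which implies
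$$(1-\rho)\|p_k-x^*\|^2\le\langle f(x^*)-x^*,p_k-x^*\rangle.\tag{3.8}$$
So $\{p_k\}$ is bounded, and its weak cluster points are zeros of $A$ by Lemma 2.3(i). By the projection property of $x^*$, the upper limit of the right side of (3.8) is nonpositive. Therefore $p_k\to x^*$.

Let $\bar a_k=(I+A_k)^{-1}a_k$. Then $a_k-\bar a_k\in A_k(\bar a_k)$, and this vector has norm at most $16\varepsilon_k$ by Lemma 3.8(iii) for $F_k$. Strong monotonicity gives
$$\|a_k-p_k\|\le\|a_k-\bar a_k\|+\|\bar a_k-p_k\|\le16\varepsilon_k+\frac{16\sqrt{\varepsilon_k}}{1-\rho}.\tag{3.9}$$
Hence $a_k\to x^*$. Finally, Lemma 3.8(ii) gives $\|x_k-a_k\|\le110(\|a_k-x^*\|+\varepsilon_k)\to0$. □

### 3.2 Convergence rate of Algorithm 3.4

An *evaluation* returns either one element of $F(x)$, or the value $c(x)$ together with one subgradient. The number of projections (3.1) made by the algorithm is at most twice the number of evaluations. The faster rates need the following additional assumption, although the algorithm does not use it.

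**Assumption 3.4.** For some $\nu\in(0,1]$, $F$ is single-valued and $\nu$-Hölder continuous on bounded subsets of $C$, and $c$ is differentiable with $c'$ $\nu$-Hölder continuous on bounded sets. Moreover, $c(\tilde x)<0$ for some $\tilde x$.

Put $q=(1-\nu)/(1+\nu)$ when Assumption 3.4 is used, and $q=1$ otherwise.

**Lemma 3.10.** *Let $\omega$ range over a bounded subset of $C$, and let $0<\tau\le\bar\tau$. There is $\kappa\in(0,1]$ with $\kappa\bar\tau^q\le1$ such that Procedure 3.2 accepts every trial value $\lambda\le\kappa\tau^q$.*

*Proof.* Let $G>0$ bound $\|u\|$. If $q=1$, Step 2 accepts $\lambda$ provided that $\kappa\le1/(10G^2)$.

Now let Assumption 3.4 hold, and consider a trial in Step 3 with $\lambda\le\kappa\tau^q$. Put $d=\|\omega-y\|$ and $b=d^2/\lambda+\tau$. By Lemma 3.7, $d\le2\lambda G$ and $b\le32G\sigma$. So all trial points lie in a fixed ball. Let $L$ be a Hölder constant there for both $F$ and $c'$. From $d^2\le\lambda b$ and $\lambda^{1+\nu}\le\kappa\tau^{1-\nu}\le\kappa b^{1-\nu}$ we get
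$$d^{1+\nu}\le\sqrt\kappa\,b,\qquad\lambda^2d^{2\nu}\le\kappa\lambda b.\tag{3.10}$$

We first show that $y\in C$ when $\kappa$ is small. If $c(\omega)\le c(\tilde x)/2$, this follows from $d\le2\kappa\bar\tau^qG$ and the Lipschitz continuity of $c$ on bounded sets. Otherwise convexity gives $\|c'(\omega)\|\|\omega-\tilde x\|\ge-c(\tilde x)/2$. Then $\|c'(\omega)\|\ge m$ for a fixed $m>0$, and
$$c(y)\le c(\omega)+\langle c'(\omega),y-\omega\rangle+Ld^{1+\nu}\le\sigma\big(-m+32LG\sqrt\kappa\big),$$
which is nonpositive for small $\kappa$.

By (3.10), $20\lambda^2\|u-v\|^2\le20L^2\kappa(d^2+\tau\lambda)$. So (3.2) holds if also $20L^2\kappa\le1$. □

Below, $K$ denotes constants independent of $\varepsilon$, $k$ and $N$.

**Lemma 3.11.** *Let $a$ range over a bounded subset of $C$, and let $\varepsilon\le1/2$. Procedure 3.3 uses at most $K\varepsilon^{-2}\ln^2(1/\varepsilon)$ evaluations. Under Assumption 3.4 it uses at most $K\varepsilon^{-2/(1+\nu)}$ evaluations.*

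*Proof.* By Lemma 3.8, the points $\omega$ and the tolerances are bounded independently of $\varepsilon$, and $T_0\le K/\varepsilon$. Let $\kappa$ be given by Lemma 3.10.

Each tolerance is at most twice the preceding one. This is clear within Step 1, and the tolerances decrease within Step 3. At the junction, the last tolerance of Step 1 is at least $\varepsilon^2T_0$, while $\tau(T_0)\le2\varepsilon^2T_0$.

By induction, every accepted step size satisfies $\lambda\ge\kappa\tau^q/2$. Indeed, the first trial value $\min\{1,2\lambda_-\}$ satisfies this bound, and only values above $\kappa\tau^q$ are halved. The number $n$ of calls of Procedure 3.2 therefore obeys
$$n\le\frac2\kappa\sum\lambda\tau^{-q}\le\frac2\kappa\Big(2\varepsilon^{-2q}\int_0^{T_0}\frac{ds}{(1+s)^q}+\int_3^{T_0}\frac{ds}{\tau(s)^q}\Big).$$
If $q=1$, we use $\tau(s)\ge\varepsilon^2s/\ln T_0$ and obtain $n\le K\varepsilon^{-2}\ln^2T_0$.

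If $q<1$, we use $\tau(s)\ge\varepsilon^2s/(1+\ln(T_0/s))^2$. Since $\int_0^1s^{-q}(1-\ln s)^2ds<\infty$, we obtain
$$n\le K\varepsilon^{-2q}T_0^{1-q}\le K\varepsilon^{-1-q}=K\varepsilon^{-2/(1+\nu)}.$$

A call tries at most $2+\log_2(\lambda_-/\lambda)$ step sizes. These bounds telescope to at most $2n+K\ln(1/\varepsilon)$. By Lemma 3.6, each use of $\Pi$ costs at most $K$ evaluations. Adding these costs proves the lemma. □

**Theorem 3.12.** *Let Assumptions 3.1–3.3 hold, and let $x_{k(N)}$ be the latest iterate of Algorithm 3.4 available after $N\ge2$ evaluations. Then*
$$\operatorname{res}(x_{k(N)})\le K\frac{\ln N}{\sqrt N}.\tag{3.11}$$
*If Assumption 3.4 also holds, then*
$$\operatorname{res}(x_{k(N)})\le KN^{-(1+\nu)/2}.\tag{3.12}$$

*Proof.* By (3.8) and (3.9), the points $p_k$ and $a_k$ are bounded. On bounded sets, the mappings $F_k$ have bounds independent of $k$. Under Assumption 3.4 the same is true of their Hölder constants. Hence Lemma 3.11 holds with one constant for all rounds.

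Let $k=k(N)$. Since $x_{k+1}$ is not yet available, summation over the rounds gives $N\le K4^k(k+1)^2$. If $k\le\log_2N$, this yields $2^{-k}\le K\ln N/\sqrt N$. Otherwise $2^{-k}\le1/N$. Under Assumption 3.4 we get $N\le K2^{2k/(1+\nu)}$ instead. Both estimates now follow from Theorem 3.9, together with $\operatorname{res}(x_0)\le\|x_0-x^*\|$ when $k=0$. □

**Remark 3.13.** The proofs show that the constant in (3.11) depends only on $\rho$, on $r_\circ$, on bounds for $\|x_0-x^\circ\|$, $\|x_0-x^*\|$ and $\|f(x^*)-x^*\|$, and on the bounds for $F$ on balls about $x_0$. In (3.12) it also depends on $\nu$, $\|x_0-\tilde x\|$, $c(\tilde x)$, the Hölder constants, and the bounds for $c'$ on such balls.

**Remark 3.14.** For $\nu=1$, the squared residual is $O(N^{-2})$ at the latest iterate. In comparison, [28, Theorem 3.8] gives $O(N^{-1})$ at the best of $N$ iterates.

The improvement also holds for the half-space residual $h(x)=\|x-P_{C(x,0)}(x-F(x))\|$, which is the quantity of [28] with unit step size. Let $x$ range over a bounded subset of $C$, and let $p$ be as in (2.1). By Slater's condition, $x-p=F(p)+\eta c'(p)$, where $\eta\ge0$ is bounded and $\eta c(p)=0$. Hence $\|F(x)+\eta c'(x)\|\le K\operatorname{res}(x)$.

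If $\eta=0$, then $h(x)\le\|F(x)\|\le K\operatorname{res}(x)$. If $\eta>0$ and $\operatorname{res}(x)$ is small, the nearest boundary point $x'$ of $C(x,0)$ satisfies $\|x-x'\|=|c(x)|/\|c'(x)\|\le K\operatorname{res}(x)$. Since $x'=P_{C(x,0)}(x'+\eta c'(x))$,
$$h(x)\le2\|x-x'\|+\|F(x)+\eta c'(x)\|\le K\operatorname{res}(x).$$

## 4 Optimality of the Convergence Rates

In this section $\mathcal H$ is infinite-dimensional and $c\equiv-1$. Thus $C=\mathcal H$, and evaluations of $c$ carry no information. A *deterministic algorithm with $N$ evaluations* chooses points $y_1,\dots,y_N$ and then an output $x$. Each choice is an arbitrary function of the values $F(y_i)$ received before it.

Fix $N\ge3000$, and put
$$S=\tfrac14\ln N\ge2,\qquad\Delta=\frac1{2\sqrt N},\qquad\psi(s)=[\exp(-s)-\exp(-S)]_+.$$
The function $\psi$ is convex and nonincreasing, and $\psi(s+s')\le\exp(-s')\psi(s)$ for $s'\ge0$.

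Orthonormal vectors $e_1,\dots,e_N$ will be chosen one at a time. On their span define
$$\mu(g)=\sum_i\langle g,e_i\rangle,\qquad Q(g,g')=\mu(g)+\mu(g')+2S\langle g,g'\rangle,$$
$$\Gamma_t(g,g')=\Delta\,\psi(Q(g,g'))^2+2^{-t}\Delta\,(1-\langle g,g'\rangle).$$
We shall answer the queries so that every monotonicity inequality holds with slack $\Gamma_t$. The next lemma allows this slack to be maintained when a new direction is added.

**Lemma 4.1.** *Let $t<N$, and let $g_0,\dots,g_t\in\operatorname{span}\{e_1,\dots,e_t\}$ satisfy $\|g_i\|\le1$ and $\mu(g_i)\ge0$. For $\alpha\in\Sigma_t$ put*
$$\bar g=\sum_i\alpha_ig_i,\qquad V=1-\|\bar g\|^2,\qquad g(\alpha)=\bar g+\sqrt V\,e_{t+1}.$$
*Then*
$$\sum_i\alpha_i\Gamma_{t+1}(g(\alpha),g_i)\le\frac12\sum_{i,j}\alpha_i\alpha_j\Gamma_t(g_i,g_j).$$

*Proof.* The second term of the kernel contributes $2^{-t-1}\Delta V$ to each side. It remains to compare the first terms.

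Put $\psi_{ij}=\psi(Q(g_i,g_j))$, $J=\{i\mid Q(\bar g,g_i)<S\}$ and $\beta=\sum_{i\in J}\alpha_i$. For $i\in J$ we have $\langle\bar g,g_i\rangle<1/2$. Hence
$$V=\sum_i\alpha_i(1-\langle\bar g,g_i\rangle)\ge\beta/2.$$
Let $w_j=1/2$ for $j\in J$ and $w_j=1$ otherwise, so that $\sum_j\alpha_j/w_j=1+\beta$. Then
$$\begin{aligned}
\sum_i\alpha_i\psi(Q(g(\alpha),g_i))^2
&\overset{(c)}\le\exp(-2\sqrt V)\sum_{i\in J}\alpha_i\Big(\sum_j\alpha_j\psi_{ij}\Big)^2\\
&\overset{(d)}\le\exp(-2\sqrt V)(1+\beta)\sum_{i\in J}\sum_j\alpha_i\alpha_jw_j\psi_{ij}^2\\
&\overset{(e)}\le\frac12\sum_{i,j}\alpha_i\alpha_j\psi_{ij}^2.
\end{aligned}$$
Here (c) uses $Q(g(\alpha),g_i)=Q(\bar g,g_i)+\sqrt V$, the identity $Q(\bar g,g_i)=\sum_j\alpha_jQ(g_j,g_i)$, and the convexity of $\psi$. Inequality (d) is the Cauchy–Schwarz inequality. Inequality (e) follows from $\psi_{ij}=\psi_{ji}$ and $1+\beta\le1+2V\le\exp(2\sqrt V)$. □

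We also need an identity. For pairs $(y_i,g_i)$ and $\alpha\in\Sigma_t$, put
$$m_{ij}=\langle g_i-g_j,y_i-y_j\rangle,\qquad\bar y=\sum_i\alpha_iy_i.$$
Expanding around $(\bar y,\bar g)$ shows that, for all $y,g\in\mathcal H$,
$$\sum_i\alpha_i\langle g-g_i,y-y_i\rangle=\frac12\sum_{i,j}\alpha_i\alpha_jm_{ij}+\langle g-\bar g,y-\bar y\rangle.\tag{4.1}$$

**Lemma 4.2.** *The queries $y_1,\dots,y_N$ of any deterministic algorithm can be answered by unit vectors $g_1,\dots,g_N$ so that, for suitable orthonormal vectors $e_1,\dots,e_{N+1}$:*

*(i) for $t\le N$, $g_t\in\operatorname{span}\{e_1,\dots,e_t\}$ and $\mu(g_t)\ge0$;*

*(ii) for $t\le N$, $e_t$ is orthogonal to $y_1,\dots,y_t$, and $e_{N+1}$ is orthogonal to all queries and to the output $x$;*

*(iii) with $g_0=0$ and $y_0=-\Delta\sum_{t=1}^Ne_t-\frac12e_{N+1}$,*
$$m_{ij}\ge\Gamma_N(g_i,g_j),\qquad0\le i,j\le N,\quad(i,j)\ne(0,0).$$

*Proof.* The vector $y_0$ enters the construction only through $\langle g,y_0\rangle=-\Delta\mu(g)$, for $g$ in the span of the directions already chosen. So it need not be known in advance.

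We show by induction that, after $t$ answers, $m_{ij}\ge\Gamma_t(g_i,g_j)$ for all $i,j\le t$ with $(i,j)\neq(0,0)$. For $t=0$ there is nothing to prove.

Let $t<N$. Given $y_{t+1}$, choose a unit vector $e_{t+1}$ orthogonal to $y_1,\dots,y_{t+1}$ and to $e_1,\dots,e_t$. Let $\alpha\in\Sigma_t$. Since $\Gamma_t(0,0)\le2\Delta$, identity (4.1) and the induction hypothesis give
$$\sum_i\alpha_i\langle g(\alpha)-g_i,y_{t+1}-y_i\rangle\ge\frac12\sum_{i,j}\alpha_i\alpha_j\Gamma_t(g_i,g_j)-\Delta\alpha_0^2+\Delta\alpha_0\sqrt V.$$
From $\|\bar g\|\le1-\alpha_0$ we get $\sqrt V\ge\alpha_0$. By Lemma 4.1, the continuous functions
$$\varphi_i(\alpha)=\langle g(\alpha)-g_i,y_{t+1}-y_i\rangle-\Gamma_{t+1}(g(\alpha),g_i)$$
therefore satisfy the hypothesis of Lemma 2.4. Choose $\alpha$ making all of them nonnegative, and answer $g_{t+1}=g(\alpha)$. This is a unit vector satisfying (i).

The new diagonal inequality holds because $Q(g_{t+1},g_{t+1})\ge2S$, so that $\Gamma_{t+1}(g_{t+1},g_{t+1})=0$. The earlier inequalities persist because $\Gamma_{t+1}\le\Gamma_t$ on the unit ball. Finally, $e_{N+1}$ is chosen after the output is known. □

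**Theorem 4.3.** *Let $N\ge3000$. For every deterministic algorithm with $N$ evaluations there is a monotone, Lipschitz continuous mapping $F:\mathcal H\to B(0,1)$ with a zero in $B(0,1)$ such that the output $x$ satisfies*
$$\operatorname{res}(x)\ge\frac{\ln N}{32\sqrt N}.$$
*The Lipschitz constant of $F$ depends on $N$.*

*Proof.* Use the answers of Lemma 4.2, and put
$$\varepsilon=\frac S{8\sqrt N}=\frac{\ln N}{32\sqrt N},\qquad\eta=2^{-N-1}\Delta.$$
On the unit ball, $1-\langle g,g'\rangle\ge\frac12\|g-g'\|^2$. Hence
$$m_{ij}\ge\Delta\psi_{ij}^2+\eta\|g_i-g_j\|^2,\qquad(i,j)\ne(0,0).\tag{4.2}$$

We now add one more pair, which will determine the resolvent at $x$. For $\alpha\in\Sigma_N$ let
$$s=\big([\varepsilon^2-\|\bar g\|^2]_+\big)^{1/2},\qquad w=\bar g+se_{N+1},\qquad p=x-w.$$
Then $\varepsilon\le\|w\|\le1$. Define
$$\varphi_i(\alpha)=\langle w-g_i,p-y_i\rangle-\eta\|w-g_i\|^2.$$
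By Lemma 4.2(ii), $\langle w-\bar g,p-\bar y\rangle=s\alpha_0/2-s^2$. Also
$$\sum_i\alpha_i\|w-g_i\|^2=s^2+\frac12\sum_{i,j}\alpha_i\alpha_j\|g_i-g_j\|^2.$$
Using (4.1), (4.2) and $\eta\le1$, we obtain
$$\sum_i\alpha_i\varphi_i(\alpha)\ge\frac\Delta2\sum_{(i,j)\ne(0,0)}\alpha_i\alpha_j\psi_{ij}^2+\frac{s\alpha_0}2-2s^2.\tag{4.3}$$

The right side is nonnegative if $s=0$ or $\alpha_0\ge4\varepsilon$. In the remaining case, $\|\bar g\|<\varepsilon$ and $\alpha_0<4\varepsilon$. Since $\mu(\bar g)\le\sqrt N\|\bar g\|$ and $\varepsilon^2\le1/8$,
$$Q(\bar g,\bar g)\le2\varepsilon\sqrt N+2S\varepsilon^2\le S/2.$$
Jensen's inequality and $S\ge2$ give
$$\sum_{i,j}\alpha_i\alpha_j\psi_{ij}^2\ge\psi(Q(\bar g,\bar g))^2\ge\psi(S/2)^2\ge\tfrac14\exp(-S).$$
The term $(0,0)$ of this sum is at most $16\varepsilon^2$. Using $\Delta\le1/2$ and $\sqrt N=\exp(2S)$, the right side of (4.3) is at least
$$\frac\Delta8\exp(-S)-6\varepsilon^2=\frac{\exp(S)-\frac32S^2}{16N}>0.$$

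By Lemma 2.4, we can fix $\alpha$ with $\varphi_i(\alpha)\ge0$ for all $i$. Then any two of the pairs $(y_0,g_0),\dots,(y_N,g_N),(p,w)$ satisfy
$$\langle g-g',y-y'\rangle\ge\eta\|g-g'\|^2.$$
Equivalently, the pairs $(y-\eta g,g)$ form a monotone set. By Lemma 2.3(ii), this set extends to a maximal monotone mapping $A$ with range in $B(0,1)$.

Put $F=A_\eta$. By Lemma 2.3(i), $F$ is monotone and Lipschitz continuous, takes its values in $B(0,1)$, and satisfies $F(y_i)=g_i$ and $F(p)=w$. In particular, $F(y_0)=0$, and $\|y_0\|^2=1/2$.

When run on $F$, the algorithm makes the queries $y_1,\dots,y_N$ and returns $x$. Since $x=p+F(p)$, we conclude that $\operatorname{res}(x)=\|w\|\ge\varepsilon$. □

For Hölder continuous mappings, a chain construction of the classical kind [19] suffices. The order for $\nu=1$ is known; see [25].

**Theorem 4.4.** *Let $\nu\in(0,1]$ and $N\ge1$. For every deterministic algorithm with $N$ evaluations there is a monotone mapping $F:\mathcal H\to B(0,1)$, $\nu$-Hölder continuous with constant $1$ and with a zero in $B(0,1)$, such that*
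$$\operatorname{res}(x)\ge\tfrac18N^{-(1+\nu)/2}.$$

*Proof.* Put $n=2N$. For $b\in\mathbb R^n$ define
$$M=[\max_ib_i]_+,\qquad\pi_0=0,\qquad\pi_i=\Big[1-M+\max_{j\le i}b_j\Big]_+,\qquad\Psi_i(b)=\pi_i-\pi_{i-1}.$$
Then $\Psi(b)$ belongs to $\Omega=\{g\in\mathbb R^n_+\mid\sum_ig_i\le1\}$, and
$$\sum_i\Psi_i(b)=\pi_n=\min\{1,[1+\max_ib_i]_+\}.\tag{4.4}$$
We have $1+b_i-\pi_i\le M$, with equality when $\Psi_i(b)>0$. Also $M\pi_n=M$. Hence the vector $(1+b_i-\pi_i)_i$ lies in $N_\Omega(\Psi(b))$. For $d=\Psi(b)-\Psi(b')$, the monotonicity of $N_\Omega$ gives
$$\langle b-b',d\rangle\ge\sum_id_i\sum_{j\le i}d_j=\tfrac12\|d\|^2+\tfrac12\Big(\sum_id_i\Big)^2.$$
So $\Psi$ is monotone and $2$-Lipschitz continuous. If $b_i=0$ for all $i\ge t$, then $\Psi_i(b)=0$ for all $i>t$.

Let $U:\mathbb R^n\to\mathcal H$ have orthonormal columns $e_1,\dots,e_n$. Put $s=n^{-1/2}$ and
$$F(y)=\tfrac12s^\nu\,U\Psi(U^*y/s).$$
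This mapping is monotone, takes its values in $B(0,1)$, and vanishes at the unit vector $-s\sum_ie_i$. Moreover,
$$\|F(y)-F(y')\|\le s^\nu\min\{1,\|y-y'\|/s\}\le\|y-y'\|^\nu.$$

For $t\le N$, choose $e_t$ after the $t$-th query, orthogonal to $y_1,\dots,y_t$. Choose the remaining columns orthogonal to all queries and to the output $x$. This is consistent, because $F(y_t)$ then depends only on $e_1,\dots,e_t$.

Let $p=(I+F)^{-1}x$. If $\|x-p\|\ge s\sqrt N/2=1/\sqrt8$, the assertion holds. Otherwise one of the last $N$ coordinates of $U^*p/s$ exceeds $-1/2$. By (4.4), $\|\Psi(U^*p/s)\|\ge s/2$. Therefore
$$\operatorname{res}(x)=\|F(p)\|\ge\tfrac14s^{1+\nu}\ge\tfrac18N^{-(1+\nu)/2}.\qquad□$$

**Remark 4.5.** Run Algorithm 3.4 with $x_0=0$ and $f\equiv0$. By Remark 3.13, (3.11) holds with one constant for all mappings described in Theorem 4.3, whatever their Lipschitz constants. For each $\nu$, (3.12) holds with one constant for all mappings described in Theorem 4.4. The upper and lower bounds therefore match on the same classes.

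## 5 Conclusion

Under Assumptions 3.1–3.3, half-space projections suffice for strong convergence with residual $O(\ln N/\sqrt N)$, without smoothness and without condition (1.2). Under Assumption 3.4 the same algorithm has rate $O(N^{-(1+\nu)/2})$. Both orders are optimal for deterministic algorithms in infinite dimension. The price is that a step may use several half-space projections; their number is bounded on average and is accounted for in the rates. Our results are theoretical, and the constants have not been optimized.

The mapping in Theorem 4.3 is adapted to the queries and need not be a subdifferential. We do not know whether the factor $\ln N$ is necessary for randomized algorithms, or when $F$ has a fixed Lipschitz constant and only $c$ is nonsmooth.
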